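\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Convergence Proof for Anderson-Accelerated\\ Derivative-Free Projection Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin, Wang and Deng combined Anderson acceleration (AA) with the derivative-free projection method (DFPM) for convex-constrained equations. Their main theorem states that the resulting method, AA-DFPM, converges whenever the mapping is continuous and monotone and a solution exists. We give a short, self-contained proof. If the residuals stayed away from zero, one trial stepsize would pass every line search, and each projection step would lower the squared distance to a solution by a fixed amount. A comparison of two upper limits rules this out. The proof covers all admissible line search parameters. A few more lines show that the mixing parameters can be arbitrary in $(0,1]$.
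\end{abstract}

\section{Introduction}\label{Intro}
We consider the problem of finding $x$ such that
\begin{equation}\label{P}
F(x)=0,\quad x\in\cC.
\end{equation}
Here $\cC\subset\R^n$ is closed and convex, and $F:\R^n\to\R^n$ is continuous and monotone, that is,
\[
(F(x)-F(y))^\top(x-y)\ge 0,\quad\forall\,x,y\in\R^n.
\]

Derivative-free projection methods (DFPM) solve \eqref{P} from values of $F$ alone. They descend from the method of Solodov and Svaiter \cite{SS98}, in which a line search finds a hyperplane between the iterate and the solutions. General frameworks appear in \cite{GM23,OL23}. Anderson acceleration (AA) \cite{And65} seeks a better point by mixing several past iterates, and Zhang, O'Donoghue and Boyd \cite{ZOB20} made a variant of it globally convergent by means of a safeguard. Jin, Wang and Deng \cite{JWD24} joined these ideas in the algorithm AA-DFPM. Their main result \cite[Theorem 4.1]{JWD24} is that its iterates converge to a solution, with no Lipschitz condition on $F$.

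The proof in \cite{JWD24} starts from the usual projection inequality and then has three stages.
\begin{enumerate}
\item[(a)] A lemma on perturbed monotone sequences shows that the distance to each solution converges.
\item[(b)] Estimates for squared distances are summed, separately over accelerated and ordinary iterations, to show that the line search displacements tend to zero.
\item[(c)] If the residuals stay away from zero, the stepsizes must then tend to zero. Passing to the limit in the last rejected trial step, along convergent subsequences of iterates and directions, gives a contradiction.
\end{enumerate}
Later work follows the same pattern. Hamiss, Alshahrani and Syed \cite[Lemma 9, Theorem 1]{HAS26} use a summation and stage (c) for an unaccelerated DFPM. Qu, Bian and Chen \cite[Theorem 3.5]{QBC24} analyze an Anderson-accelerated extragradient method through (a), (b) and an estimate of the last rejected step by uniform continuity. We know of no other proof for AA-DFPM itself.

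This paper makes two contributions.
\begin{itemize}
\item We prove the theorem of \cite{JWD24} without stages (a)--(c). One lemma on the DFPM step and one comparison of upper limits replace them. No descent inequality is summed, no rejected step is examined, and no result beyond elementary analysis is quoted.
\item Because the argument does not need the distances to converge beforehand, it survives when the damping rule of \cite{JWD24} is removed. We obtain convergence for arbitrary mixing parameters, including the undamped choice $b_k\equiv1$.
\end{itemize}

The tools are classical, and the simplification lies in how they are combined. The projection inequality \eqref{sep} is the relaxed form of the one in \cite{SS98}. Deducing convergence from a uniform decrease away from solutions is standard for Armijo-type descent methods \cite{Pol97}. The tail estimate \eqref{tail} belongs to the theory of quasi-Fej\'er sequences \cite{Com01}. Safeguarded AA steps are also treated as summable perturbations in \cite{CKW26,JWD24,ZOB20}.

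Sections \ref{Alg} and \ref{AAA} recall the DFPM step and its acceleration. Section \ref{Cov} contains the proofs, and Section \ref{Con} concludes.

\medskip
\noindent{\bf Notation.} The norm $\|\cdot\|$ is Euclidean, and $F_k:=F(x_k)$. We write $P_{\cC}$ for the projection onto $\cC$, which is nonexpansive. The solution set $\cS$ of \eqref{P} is assumed nonempty, as in \cite{JWD24}.

\section{Derivative-Free Projection Method}\label{Alg}
Fix $\gamma,\sigma,t_2>0$, $t_1\in[0,t_2]$, $0<s_1\le s_2$, $\rho\in(0,1)$ and $\zeta\in(0,2)$. The basic step of \cite{JWD24}, whose line search comes from \cite{YJJLW21}, maps a point $x_k$ with $F_k\ne0$ to a point $v_k$.

\begin{algo}[DFPM step]\label{algo1}\mbox{}

\noindent{\bf Step 1.} Take any direction $d_k$ with
\begin{equation}\label{dir}
F_k^\top d_k\le -s_1\|F_k\|^2,\qquad \|d_k\|\le s_2\|F_k\|.
\end{equation}
{\bf Step 2.} Let $\alpha_k$ be the largest $t\in\{\gamma,\gamma\rho,\gamma\rho^2,\dots\}$ that passes the test
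\begin{equation}\label{ls}
-F(x_k+td_k)^\top d_k\ \ge\ \sigma t\,P_{[t_1,t_2]}\big[\|F(x_k+td_k)\|\big]\,\|d_k\|^2.
\end{equation}
{\bf Step 3.} Put $z_k=x_k+\alpha_kd_k$ and
\[
u_k=\frac{F(z_k)^\top(x_k-z_k)}{\|F(z_k)\|^2},\qquad v_k=P_{\cC}[x_k-\zeta u_kF(z_k)].
\]
\end{algo}

\noindent{\bf Zeros at trial points.} For $t_1>0$, the test \eqref{ls} rejects every trial point at which $F$ vanishes. For $t_1=0$ such a point would leave $u_k$ undefined, so we reject it in that case too. This convention changes no run in which the formulas of \cite{JWD24} are defined.

\medskip
\noindent{\bf Finiteness of the line search.} As $t\to0$, the left side of \eqref{ls} tends to $-F_k^\top d_k>0$ and the right side tends to $0$. Thus \eqref{ls} holds strictly for small $t>0$. Strict inequality forces $F(x_k+td_k)\neq0$, so such a $t$ passes.

\section{Anderson Acceleration for DFPM}\label{AAA}
Fix also an integer $m\ge1$ and constants $c,\epsilon>0$. The following is Algorithm 3 of \cite{JWD24}.

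\begin{algo}[AA-DFPM]\label{algo2}
Choose $x_0\in\cC$. For $k=0,1,\dots$, do the following.

\noindent{\bf Step 1.} Stop if $F_k=0$. Otherwise compute $v_k$ by Algorithm \ref{algo1}. If $k=0$, put $x_1=v_0$ and skip Steps 2 and 3.

\noindent{\bf Step 2.} Let $J_k=\{\max\{0,k-m\},\dots,k\}$. Among the weights $a_j^k\ge0$ with $\sum_{j\in J_k}a_j^k=1$, choose ones that minimize $\|v_k^a-x_k^a\|$, where
\[
x_k^a=\sum_{j\in J_k}a_j^kx_j,\qquad v_k^a=\sum_{j\in J_k}a_j^kv_j.
\]
{\bf Step 3.} With a mixing parameter $b_k\in(0,1]$, put
\begin{equation}\label{upd}
x_{k+1}=\begin{cases}
x_k^a+b_k(v_k^a-x_k^a),&\text{if }\|x_k^a-v_k\|\le ck^{-(1+\epsilon)},\\
v_k,&\text{otherwise.}
\end{cases}
\end{equation}
\end{algo}

\noindent{\bf Mixing parameter.} The choice made in \cite{JWD24} is the damping rule
\begin{equation}\label{bk}
b_k=\min\Big\{b,\ \frac{k^{-(1+\epsilon)}}{\|v_k^a-x_k^a\|}\Big\},\qquad b\in(0,1),
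\end{equation}
read as $b_k=b$ when $v_k^a=x_k^a$.

\medskip
\noindent{\bf Feasibility.} Each $v_k$ lies in $\cC$, and $x_{k+1}$ is a convex combination of the $x_j$ and $v_j$ with $j\le k$. By induction, every $x_k$ lies in $\cC$.

\medskip
\noindent{\bf Stopping.} If the algorithm stops, it has found a solution. We therefore consider infinite runs, in which $F_k\ne0$ for all $k$. The tolerance tests in \cite{JWD24} only truncate the sequence. The theorems below give $F_k\to0$, so any positive tolerance is reached in finitely many iterations.

\section{Convergence Analysis}\label{Cov}
We begin with the DFPM step. The lemma does not depend on how the points $x_k$ are produced.

\begin{lemma}\label{lem}
Let $x^*\in\cS$, and for each $k$ let $v_k$ be obtained from $x_k$ by Algorithm \ref{algo1}.
\begin{enumerate}
\item[(i)] $\|v_k-x^*\|\le\|x_k-x^*\|$ for all $k$.
\item[(ii)] If $\{x_k\}$ is bounded and $\tau:=\inf_k\|F_k\|>0$, then there is $\kappa>0$ such that
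\[
\|v_k-x^*\|^2\le\|x_k-x^*\|^2-\kappa\quad\text{for all }k.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{ls}, $u_k\ge0$. Monotonicity gives $F(z_k)^\top(z_k-x^*)\ge0$, so $F(z_k)^\top(x_k-x^*)\ge u_k\|F(z_k)\|^2$. Since $P_{\cC}$ is nonexpansive and fixes $x^*$,
\begin{equation}\label{sep}
\|v_k-x^*\|^2\le\|x_k-x^*-\zeta u_kF(z_k)\|^2
\le\|x_k-x^*\|^2-\zeta(2-\zeta)\big(u_k\|F(z_k)\|\big)^2.
\end{equation}

(ii) By \eqref{dir} and continuity, $\{d_k\}$ is bounded and $\|d_k\|\ge s_1\tau$. So all points $x_k+td_k$ with $0\le t\le\gamma$ lie in one closed ball. On this ball $F$ is uniformly continuous, and $\|F\|\le N$ for some $N\ge t_2$. Hence, as $t\to0$, the left side of \eqref{ls} tends to $-F_k^\top d_k\ge s_1\tau^2$ and the right side tends to $0$, both \emph{uniformly in $k$}. A single trial stepsize $\alpha=\gamma\rho^i$ therefore satisfies \eqref{ls} strictly for every $k$, and so $\alpha_k\ge\alpha$.

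For $0\le s\le N$ we have $P_{[t_1,t_2]}[s]\ge\min\{s,t_2\}\ge t_2s/N$. Thus \eqref{ls} at $t=\alpha_k$ gives
\[
u_k\|F(z_k)\|=\frac{-\alpha_kF(z_k)^\top d_k}{\|F(z_k)\|}
\ge\frac{\sigma t_2}{N}\,\alpha_k^2\|d_k\|^2
\ge\frac{\sigma t_2}{N}\,(\alpha s_1\tau)^2,
\]
and the claim follows from \eqref{sep}.
\end{proof}

We can now prove the main theorem of \cite{JWD24}.

\begin{theorem}\label{main}
Every infinite sequence $\{x_k\}$ produced by Algorithm \ref{algo2} with the rule \eqref{bk} converges to a point of $\cS$.
\end{theorem}

\begin{proof}
Put $e_k=\|x_{k+1}-v_k\|$. By \eqref{upd} and \eqref{bk}, $e_k\le(c+1)k^{-(1+\epsilon)}$ for $k\ge1$, so $\sum_k e_k<\infty$. For every $x^*\in\cS$, Lemma \ref{lem}(i) gives $\|x_{k+1}-x^*\|\le\|x_k-x^*\|+e_k$. Hence
\begin{equation}\label{tail}
\sup_{l\ge k}\|x_l-x^*\|\le\|x_k-x^*\|+\sum_{j\ge k}e_j,
\end{equation}
and in particular $\{x_k\}$ is bounded.

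Since $e_k\to0$, the sequences $\{\|x_k-x^*\|\}$ and $\{\|v_k-x^*\|\}$ have the same finite upper limit $R$. If $\inf_k\|F_k\|$ were positive, Lemma \ref{lem}(ii) would give $R^2\le R^2-\kappa$. So the infimum is zero. As no $F_k$ vanishes, some subsequence of $\{x_k\}$ converges to a zero $\bar x$ of $F$, and $\bar x\in\cS$ because $\cC$ is closed.

Take $x^*=\bar x$ in \eqref{tail}. The right side tends to zero along the subsequence, so $x_l\to\bar x$.
\end{proof}

\begin{remark}
The proof uses only two properties of the acceleration: $x_k\in\cC$ and $\sum_ke_k<\infty$. It thus covers the unaccelerated method $x_{k+1}=v_k$. It also covers both variants used in the experiments of \cite{JWD24}, namely Tikhonov-regularized weights and, for $\cC=\R^n$, weights of either sign. Monotonicity enters only through $F(z)^\top(z-x^*)\ge0$ for $z\in\R^n$ and $x^*\in\cS$, so $F$ may be pseudo-monotone, as in \cite{JYTH22}.
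\end{remark}

\begin{remark}
Two difficulties in the proof of \cite[Lemma 4.2(ii)]{JWD24} do not arise here. The decrease used there has a factor $t_1^2$, which vanishes at the admissible value $t_1=0$. Also, the sum over accelerated iterations has a positive constant, written $2cM+c^2$, in every term, but counts it only once. Both points can be repaired within that argument, and neither affects the truth of the theorem.
\end{remark}

The proof of Theorem \ref{main} is complete, and what follows is an extension. The rule \eqref{bk} can be dropped if the distance in \eqref{tail} is replaced by its maximum over the window $J_k$. Such maxima are familiar from nonmonotone line searches \cite{GLL86}. Convexity of the weights is used in a similar way for contractions in \cite{CK19}.

\begin{theorem}\label{free}
The conclusion of Theorem \ref{main} holds for arbitrary $b_k\in(0,1]$.
\end{theorem}

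\begin{proof}
Let $x^*\in\cS$. For $k\ge1$ put $c_k=ck^{-(1+\epsilon)}$ and $M_k(x^*)=\max_{j\in J_k}\|x_j-x^*\|$. By \eqref{upd}, $x_{k+1}$ either equals $v_k$ or lies within $c_k$ of $(1-b_k)v_k+b_kv_k^a$. The latter point is a convex combination of the $v_j$, $j\in J_k$. With Lemma \ref{lem}(i), this gives
\begin{equation}\label{win}
\|x_{k+1}-x^*\|\le\max_{j\in J_k}\|v_j-x^*\|+c_k\le M_k(x^*)+c_k.
\end{equation}
Hence $M_{k+1}(x^*)\le M_k(x^*)+c_k$, and
\begin{equation}\label{tail2}
\sup_{l\ge k}\|x_l-x^*\|\le M_k(x^*)+\sum_{j\ge k}c_j.
\end{equation}
So $\{x_k\}$ is bounded. The first inequality in \eqref{win} shows that $\limsup_k\|x_k-x^*\|\le\limsup_k\|v_k-x^*\|$. As before, Lemma \ref{lem}(ii) forces $\inf_k\|F_k\|=0$, and some subsequence $\{x_{k_i}\}$ converges to a point $\bar x\in\cS$.

The weights in Step 2 do at least as well as the choice $a_k^k=1$. Therefore $\|v_k^a-x_k^a\|\le\|v_k-x_k\|\le2\|x_k-\bar x\|$, by Lemma \ref{lem}(i). In both cases of \eqref{upd},
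\[
\|x_{k+1}-\bar x\|\le\|v_k-\bar x\|+c_k+\|v_k^a-x_k^a\|\le3\|x_k-\bar x\|+c_k.
\]
Applying this $m$ times gives $x_{k_i+j}\to\bar x$ for $j=0,\dots,m$, that is, $M_{k_i+m}(\bar x)\to0$. Now \eqref{tail2} with $x^*=\bar x$ and $k=k_i+m$ shows that $x_l\to\bar x$.
\end{proof}

\section{Conclusions}\label{Con}
The global convergence of AA-DFPM follows from two facts. On a bounded sequence whose residuals stay away from zero, the DFPM step makes a fixed amount of progress. The safeguarded acceleration departs from that step by summable amounts, which cannot cancel this progress. The same comparison shows that the safeguard alone suffices, without the damping rule. The rate estimates of \cite{JWD24} require Lipschitz continuity and an error bound, and we have not revisited them. It would be interesting to know which rates hold for arbitrary mixing parameters.

\begin{thebibliography}{99}

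\bibitem{And65}
Anderson, D.G.: Iterative procedures for nonlinear integral equations. J. Assoc. Comput. Mach. \textbf{12}(4), 547--560 (1965)

\bibitem{CK19}
Chen, X., Kelley, C.T.: Convergence of the EDIIS algorithm for nonlinear equations. SIAM J. Sci. Comput. \textbf{41}(1), A365--A379 (2019)

\bibitem{CKW26}
Chen, X., Kelley, C.T., Wang, L.: A projection Anderson acceleration algorithm for non-quasi-monotone variational inequalities with H\"older continuous terms. arXiv:2610.18370 (2026)

\bibitem{Com01}
Combettes, P.L.: Quasi-Fej\'erian analysis of some optimization algorithms. In: Butnariu, D., Censor, Y., Reich, S. (eds.) Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 115--152. Elsevier, Amsterdam (2001)

\bibitem{GM23}
Gon\c{c}alves, M.L.N., Menezes, T.C.: A framework for convex-constrained monotone nonlinear equations and its special cases. Comp. Appl. Math. \textbf{42}, 306 (2023)

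\bibitem{GLL86}
Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. \textbf{23}(4), 707--716 (1986)

\bibitem{HAS26}
Hamiss, K., Alshahrani, M., Syed, M.N.: Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. arXiv:2605.15570 (2026)

\bibitem{JYTH22}
Jian, J.B., Yin, J.H., Tang, C.M., Han, D.L.: A family of inertial derivative-free projection methods for constrained nonlinear pseudo-monotone equations with applications. Comp. Appl. Math. \textbf{41}, 309 (2022)

\bibitem{JWD24}
Jin, J., Wang, H., Deng, K.: Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations. arXiv:2403.14924 (2024)

\bibitem{OL23}
Ou, Y.G., Li, L.: A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations. Numer. Algorithms \textbf{93}, 1639--1660 (2023)

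\bibitem{Pol97}
Polak, E.: Optimization: Algorithms and Consistent Approximations. Springer, New York (1997)

\bibitem{QBC24}
Qu, X., Bian, W., Chen, X.: An extra gradient Anderson-accelerated algorithm for pseudomonotone variational inequalities. arXiv:2408.06606 (2024)

\bibitem{SS98}
Solodov, M.V., Svaiter, B.F.: A globally convergent inexact Newton method for systems of monotone equations. In: Fukushima, M., Qi, L. (eds.) Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 355--369. Kluwer, Dordrecht (1998)

\bibitem{YJJLW21}
Yin, J.H., Jian, J.B., Jiang, X.Z., Liu, M.X., Wang, L.Z.: A hybrid three-term conjugate gradient projection method for constrained nonlinear monotone equations with applications. Numer. Algorithms \textbf{88}, 389--418 (2021)

\bibitem{ZOB20}
Zhang, J., O'Donoghue, B., Boyd, S.: Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations. SIAM J. Optim. \textbf{30}(4), 3170--3197 (2020)

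\end{thebibliography}
\end{document}
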